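# Single-Task FO-BLO: A Sharp Divergence Threshold for First-Order Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order bilevel optimization (FO-BLO) runs $r$ steps of gradient descent on a task and uses the last gradient to update the initialization. Its known failures need several tasks, whose disagreement moves the zero of the mean update. We ask whether FO-BLO can fail on *one* smooth, strongly convex task, where this bias is absent. It can. One or two inner steps are always safe, but with three the iterates can escape to infinity from every starting point outside an arbitrarily small ball.

We also find the threshold. Let the Hessians lie between $\mu I$ and $LI$, let $\alpha<1/L$ be the inner step size, and put $\chi=(1-\alpha\mu)/(1-\alpha L)$. As $L/\mu\to1$, guaranteed convergence gives way to escape exactly at
$$\frac{2\sqrt\chi}{1+\chi}=\frac{\cos(\pi/r)}{\cos(\pi/2r)}.$$
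For long inner loops and slowly varying Hessians, with no convexity assumed, FO-BLO reaches stationarity whenever $\alpha r(L-\mu)<\sqrt3\,\pi$. This constant cannot be increased.

## 1 Introduction

In gradient-based meta-learning [3], an initialization is judged by the loss reached after a few steps of gradient descent (GD). This is a bilevel optimization (BLO) problem, and its exact gradient requires a backward pass through the inner loop. FO-BLO, also known as first-order MAML, skips that pass.

The damage done by this shortcut has so far been measured by how much the tasks differ. Likhosherstov et al. [1, 2] construct two tasks on which FO-BLO settles at a non-stationary point, and they remove the bias with a randomized correction, UFO-BLO. For $r=1$, the error floors in [4, 5] vanish when all tasks coincide. With a single task, the first-order and exact gradients have the same zeros for every $r$. All of this suggests that FO-BLO is sound when there is only one task.

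We show that it is not. A GD step has a symmetric positive definite Jacobian, but a product of such matrices can act as a rotation. If the principal axes of the loss turn as GD approaches the minimizer, the first-order update can point outwards. Our results are as follows.

- On a strongly convex task, FO-BLO converges when two angles, determined by the conditioning of the inner step and of the outer loss, lie below an explicit curve (Theorem 1).
- No better criterion in terms of these angles exists. Above the curve there are tasks in the plane on which the iterates, the objective and its gradient all tend to infinity (Theorem 2).
- When the inner and outer losses coincide and $\alpha$ is close to $1/L$, convergence is guaranteed if and only if $r\le2$. This holds for every condition number $L/\mu>1$ (Corollary 1).
- Without convexity, a weighted sum of the losses before and after adaptation decreases along FO-BLO for long inner loops with $\alpha r(L-\mu)<\sqrt3\,\pi$ (Theorem 3).

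## 2 Preliminaries

We specialize the setting of [1] to a task distribution with one atom, so that the outer loop is deterministic.

### 2.1 Bilevel optimization: the single-task problem

For $\mu<L$ with $L>0$, let $\mathcal F(\mu,L)$ be the set of $C^2$ functions on $\mathbb R^p$ with $\mu I\preceq\nabla^2f\preceq LI$. A task consists of an inner loss $f\in\mathcal F(\mu,L)$ and an outer loss $f_{out}$. Throughout, $0<\alpha<1/L$. The inner loop and the objective are
$$\phi_0=\theta,\qquad \phi_{j+1}=\phi_j-\alpha\nabla f(\phi_j),\qquad U(\theta)=\phi_r,\qquad \mathcal M(\theta)=f_{out}(U(\theta)).$$

### 2.2 First-order approximation

FO-BLO uses $\mathcal G(\theta)=\nabla f_{out}(U(\theta))$ in place of $\nabla\mathcal M(\theta)=DU(\theta)^\top\mathcal G(\theta)$. Its iterates are
$$\theta_k=\theta_{k-1}-\gamma_k\mathcal G(\theta_{k-1}),\qquad \gamma_k>0,\quad \gamma_k\to0,\quad \sum_k\gamma_k=\infty. \tag{1}$$
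The Jacobian of an inner step is symmetric with spectrum in $[1-\alpha L,1-\alpha\mu]$, and so is its average over any segment. Hence
$$\|U(\theta)-U(\theta')\|\ge(1-\alpha L)^r\|\theta-\theta'\|,\qquad (1-\alpha L)^r\|\mathcal G\|\le\|\nabla\mathcal M\|\le(1-\alpha\mu)^r\|\mathcal G\|. \tag{2}$$
In particular, $\mathcal G$ and $\nabla\mathcal M$ vanish at the same points.

## 3 Turning angles and the critical curve

Suppose that $f_{out}\in\mathcal F(\mu',L')$ with $0<\mu'<L'$. Define $\chi>1$ and $\omega,\beta\in(0,\pi/2)$ by
$$\chi=\frac{1-\alpha\mu}{1-\alpha L},\qquad \sin\omega=\frac{\chi-1}{\chi+1},\qquad \sin\beta=\frac{L'-\mu'}{L'+\mu'}.$$
These are the largest angles through which an inner Jacobian and an outer Hessian can turn a vector [10]. We also use two means of the extreme eigenvalues of an inner step,
$$\rho=\sqrt{(1-\alpha\mu)(1-\alpha L)},\qquad \bar\rho=1-\alpha(L+\mu)/2,$$
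and note that $\bar\rho\sin\omega=\alpha(L-\mu)/2$.

Fix $r\ge2$. Given $\tau\in(0,\pi/2)$ with $\tau'=\pi-r\tau\in[0,\pi/2)$, and given $\nu\in(0,1)$, define angles in $[0,\pi/2)$ by
$$\begin{aligned}\tan\sigma&=\nu\tan\tau,&\qquad \sin\hat\omega&=\sqrt{1-\nu^2}\,\sin\tau,\\ \tan\sigma'&=\nu\tan\tau',&\qquad \sin\hat\beta&=\sqrt{1-\nu^2}\,\sin\tau'.\end{aligned} \tag{3}$$
Equivalently, $\cos\hat\omega=\cos\tau/\cos\sigma$ and $\cos\hat\beta=\cos\tau'/\cos\sigma'$.

The sum $\bar\sigma=r\sigma+\sigma'$ increases strictly from $0$ to $\pi$ as $\nu$ runs over $(0,1)$. So exactly one $\nu$, depending continuously on $\tau$, gives $\bar\sigma=\pi/2$. The resulting pairs $(\hat\omega,\hat\beta)$, for $\pi/2r<\tau<\pi/r$, form the **critical curve**.

The curve has a geometric description, which the proofs do not use. A polygon inscribed in a circle on the unit sphere, with $r$ sides of length $2\hat\omega$ and one of length $2\hat\beta$, encloses a quarter of the sphere.

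The two ends of the curve are explicit. As $\tau\downarrow\pi/2r$, we have $\tau'\to\pi/2$, which forces $\nu\to0$, and the pair tends to $(\pi/2r,\pi/2)$. As $\tau\uparrow\pi/r$, we have $\sigma\to\pi/2r$, and the pair tends to $(\omega_r,0)$, where
$$\cos\omega_r=\frac{\cos(\pi/r)}{\cos(\pi/2r)}. \tag{4}$$
Thus $\omega_2=\pi/2$, $\sin\omega_3=\sqrt{2/3}$, $\sin\omega_r\le\sin(\pi/r)$, and $r\omega_r\to\sqrt3\,\pi/2$.

We call $(\omega,\beta)$ **subcritical** if some critical pair is strictly larger in both coordinates, and **supercritical** if some critical pair is strictly smaller in both.

Every pair off the curve is one or the other. To see this, take an increasing homeomorphism $h$ of $[0,\pi/2]$ with $h(\beta)=\omega$. The function $h(\hat\beta)-\hat\omega$ has opposite signs near the two ends of the curve. At a zero, $(\hat\omega,\hat\beta)$ either equals $(\omega,\beta)$ or differs from it in the same direction in both coordinates.

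## 4 Convergence results

We first treat strongly convex tasks and then drop convexity. All proofs are in Appendix A.

**Assumption 1 (Strong convexity, common minimizer).** $f\in\mathcal F(\mu,L)$ and $f_{out}\in\mathcal F(\mu',L')$ with $\mu,\mu'>0$. Both attain their minimum value $0$ at the origin.

Under Assumption 1, the origin is the only stationary point of $\mathcal M$.

**Theorem 1 (Convergence of FO-BLO).** *Let Assumption 1 hold, in any dimension. The iterates (1) converge to $0$ from every $\theta_0$ in each of the following cases:*

1. *$r=1$;*
2. *$r=2$ and $f_{out}=f$;*
3. *$r\ge2$ and $(\omega,\beta)$ is subcritical.*

Call a task **repelling** if it satisfies Assumption 1, its losses are $C^\infty$ with Lipschitz Hessians, and $\|\theta_k\|\to\infty$ whenever $\|\theta_0\|\ge1$, for all positive step sizes with $\sum_k\gamma_k=\infty$. By (2), $\mathcal M(\theta_k)$ and $\|\nabla\mathcal M(\theta_k)\|$ then tend to infinity too.

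Rescaling each loss as $\delta^2f(\cdot/\delta)$ replaces the radius $1$ by any $\delta>0$. Some ball must be excluded when $f_{out}=f$, because $D\mathcal G(0)$ is then positive definite.

**Theorem 2 (Divergence of FO-BLO).**

1. *For every $\varepsilon\in(0,1]$ there is a number $\Lambda(\varepsilon)$ with the following property. If $r\ge3$, $\mu>0$, and*
$$\sin\omega\ge(1+\varepsilon)\sin\omega_r,\qquad r\log(1/\bar\rho)\ge\Lambda(\varepsilon),$$
*then there is a repelling task on $\mathbb R^2$ with $f_{out}=f\in\mathcal F(\mu,L)$.*
2. *For every $r\ge2$ and every supercritical pair $(\omega,\beta)$ there is a number $\Lambda$ with the following property. If positive parameters $\mu,L,\alpha,\mu',L'$ have these angles and $r\log(1/\bar\rho)\ge\Lambda$, then there is a repelling task on $\mathbb R^2$ with these parameters.*

The condition on $\bar\rho$ is compatible with every $\omega$: take $\bar\rho$ small and set $1-\alpha L=\bar\rho(1-\sin\omega)$, $1-\alpha\mu=\bar\rho(1+\sin\omega)$. The critical curve is therefore the exact boundary of what $r$, $\omega$ and $\beta$ can guarantee.

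Now let $f_{out}=f$, as in the counterexample of [1]. Call $(\mu,L,\alpha,r)$ *safe* if (1) converges to the minimizer for every $f\in\mathcal F(\mu,L)$, in every dimension and from every start. Call it *unsafe* if some $f\in\mathcal F(\mu,L)$ on $\mathbb R^2$ is repelling.

**Corollary 1.** *Let $f_{out}=f$ and $0<\mu<L$.*

1. *There is $\alpha_0<1/L$ such that every $\alpha\in(\alpha_0,1/L)$ is safe for $r\le2$ and unsafe for all $r\ge3$.*
2. *There is an absolute constant $C_0$ such that the parameters are safe if $r\omega<\pi/2$ and unsafe if $r\omega\ge C_0$. In particular, every step size is unsafe for large $r$.*
3. *Fix $r\ge3$ and $\omega\ne\omega_r$, and let $\alpha$ be determined by $\omega$. For all $L/\mu$ sufficiently close to $1$, the parameters are safe if $\omega<\omega_r$ and unsafe if $\omega>\omega_r$.*

In terms of $\chi$, the threshold in part 3 is $5+2\sqrt6\approx9.90$ for $r=3$, about $3.22$ for $r=5$, and about $1.74$ for $r=10$.

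For long inner loops the dependence on $\beta$ can be removed, together with convexity.

**Assumption 2 (Slowly varying Hessian).** $f_{out}=f\in\mathcal F(\mu,L)$, where $\mu$ may have either sign. The function $f$ is bounded below, $\nabla\mathcal M$ is Lipschitz, and
$$\|\nabla^2f(\phi-t\nabla f(\phi))-\nabla^2f(\phi)\|\le Kt\qquad\text{for all }\phi\text{ and }0\le t\le\alpha.$$

The last two requirements hold, with $K=L_1L_3$, under the conditions of [1] that $\|\nabla f\|\le L_1$ and that $\nabla^2f$ is $L_3$-Lipschitz.

**Theorem 3 (Long inner loops).** *Let Assumption 2 hold and put $T=\frac r2\log\chi$. Suppose that $T<\sqrt3\,\pi/2$ and*
$$\frac{K\alpha^2r\,e^{T}}{2(1-\alpha L)}<-2\cos\sqrt{\pi^2-T^2}. \tag{5}$$
*Then $\rho^rf(\theta_k)+\rho^{-r}\mathcal M(\theta_k)$ is eventually nonincreasing, and $\liminf_k\|\nabla\mathcal M(\theta_k)\|=0$.*

*In particular, fix $\mu,L,K$ and $A=\alpha r(L-\mu)$. If $A<\sqrt3\,\pi$, the conclusion holds for all large $r$. Conversely, for every $A>\sqrt3\,\pi$ there are $\mu,L,K$ such that, for all large $r$, some repelling task satisfies Assumption 2.*

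For long loops, the guarantee thus covers $\alpha rL<\sqrt3\,\pi\approx5.44$ on convex tasks, and half of that on nonconvex $L$-smooth tasks.

## 5 Comparison to other methods for BLO

The repelling tasks of Theorem 2(1) are simple. In polar coordinates $(s,\varphi)$, outside a small disc and up to a rotation,
$$f=\frac{L+\mu}{4}\,s^2\Big(1+\epsilon\cos2(\varphi+\xi\log s)\Big)$$
for small $\epsilon,\xi>0$. This is a nearly round bowl whose axes turn along logarithmic spirals. Table 1 shows that the other standard methods have no difficulty with it.

| Algorithm | Outer direction | Behaviour on these tasks |
|---|---|---|
| Exact BLO | $\nabla\mathcal M(\theta)$ | $\mathcal M(\theta_k)\to0$ |
| UFO-BLO [1], any $q\in(0,1]$ | unbiased correction of $\mathcal G(\theta)$ | $\mathbb E\,\mathcal M(\theta_k)\to0$ |
| Reptile [9] | $\theta-U(\theta)$ | $\mathcal M(\theta_k)\to0$ |
| FO-BLO | $\mathcal G(\theta)$ | $\mathcal M(\theta_k)\to\infty$ |

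*Table 1: The tasks of Theorem 2(1), with $\|\theta_0\|\ge1$ and step sizes as in (1).*

Reptile converges because $U$ is a contraction fixing $0$. For the first two rows, $\nabla\mathcal M$ is Lipschitz by Lemma 4. By (2), $\|\nabla\mathcal M\|^2\ge2\mu(1-\alpha L)^{2r}\mathcal M$, and the UFO-BLO estimate has norm at most a constant times $\|\nabla\mathcal M\|$. The descent lemma then gives $\mathbb E\mathcal M(\theta_k)\le(1-c\gamma_k)\mathbb E\mathcal M(\theta_{k-1})$ for some $c>0$ and all large $k$. So the correction of [1] is useful even when the zeros of the update are already correct.

## 6 Related work

**Theory of first-order meta-learning.** For $r=1$, Fallah et al. [4] bound the error floor by the spread of the task gradients. Mishchenko et al. [5] do the same for strongly convex tasks and a Moreau-envelope objective; their multi-step method iterates towards a proximal point and differs from FO-BLO. Beikmohammadi et al. [8] trace the displacement of first-order fixed points to heterogeneous curvature. On quadratic tasks, FO-BLO descends a surrogate loss [6]. Charles and Rush [7] show that multi-step updates need not be gradient fields, and exhibit circular motion of FedAvg with two nonconvex clients. Their example and that of [1, 2] are the closest negative results. We know of no earlier failure of FO-BLO on one strongly convex task.

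**Products of positive matrices.** The turning angle is due to Gustafson [10]. Ballantine [11] studied which matrices are products of positive definite ones. The rotation produced by such a product is a geometric phase in the sense of Pancharatnam [12]. The value $\sqrt3\,\pi/2$ is the length that the isoholonomic inequality (see Montgomery [13]) assigns to the phase $\pi/2$. That inequality explains the constant for linear maps, and Theorem 1 shows that nonlinear gradient maps do no worse. Spiralling gradient curves of convex functions appear in [14].

**Absolute stability.** The FO-BLO flow is a feedback loop through $r+1$ nonlinearities, as in the secant criterion [15]. We borrow two ideas from this literature: Popov's use of the potential of a nonlinearity in a Lyapunov function, and the homotopy argument of Megretski and Rantzer. Both are covered in [16]. Lemma 2 is a discrete Wirtinger inequality of the type in [17].

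## 7 Conclusion

FO-BLO can fail without any disagreement between tasks, and three inner steps suffice. The critical curve is the exact criterion in terms of turning angles, and $\sqrt3\,\pi$ is the largest constant valid for all curvature ranges. We have not decided pairs lying on the curve. For equal losses with a fixed condition number far from $1$, we locate the critical value of $r\omega$ only up to an absolute constant factor.

## Appendix A Proofs

We use Wirtinger's inequality in the following form. If $y:[0,T]\to\mathbb R^p$ is continuous and piecewise $C^1$ with $y(T)=-y(0)$, then
$$\int_0^T\|y'\|^2\ge\frac{\pi^2}{T^2}\int_0^T\|y\|^2. \tag{6}$$
Indeed, the extension $y(t+T)=-y(t)$ is $2T$-periodic with mean zero.

### A.1 Theorem 1

Three lemmas precede the proof. The letters $c,C$ denote positive constants independent of $\theta$.

**Lemma 1.** *Let Assumption 1 hold. Suppose that $V\in C^1$ satisfies $c\|\theta\|^2\le V(\theta)\le C\|\theta\|^2$ and $\langle\nabla V(\theta),\mathcal G(\theta)\rangle\ge c\|\theta\|^2$ for all $\theta$. Then $\theta_k\to0$.*

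*Proof.* Solutions of $\dot\theta=-\mathcal G(\theta)$ obey $\|\theta(s)\|\le C_1e^{-c_1s}\|\theta(0)\|$. Choose $S$ with $C_1e^{-c_1S}\le1/4$.

Once all steps are at most $\bar\gamma\le1$, split the iterations into consecutive blocks whose step sizes sum to a number in $[S,S+1]$. The field $\mathcal G$ is Lipschitz and vanishes at $0$. By the standard error bound for Euler's method, the iterates in a block starting at $\theta$ stay within $C_2\bar\gamma\|\theta\|$ of the flow from $\theta$.

For $\bar\gamma\le1/(4C_2)$, each block therefore at least halves the norm. Within a block, the norm stays below $(C_1+1)\|\theta\|$. ∎

For $\tau_0,\dots,\tau_{n-1}\in(0,\pi/2)$ with sum $\pi$, define a symmetric bilinear form on sequences $(y_0,\dots,y_n)$ of vectors:
$$W(y,z)=\sum_{j=0}^{n-1}\frac{\cos\tau_j\big(\langle y_j,z_j\rangle+\langle y_{j+1},z_{j+1}\rangle\big)-\langle y_j,z_{j+1}\rangle-\langle y_{j+1},z_j\rangle}{\sin\tau_j}.$$

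**Lemma 2.** *If $y_n=-y_0$, then $W(y,y)\ge0$.*

*Proof.* Cut $[0,\pi]$ into intervals of lengths $\tau_j$. On the $j$-th interval, join $y_j$ to $y_{j+1}$ by the solution of $y''+y=0$. The integral of $\|y'\|^2-\|y\|^2$ over this interval is the increment of $\langle y,y'\rangle$, which equals the $j$-th summand of $W(y,y)$. Apply (6) with $T=\pi$. ∎

**Lemma 3.** *Let $\sigma_j\in(0,\pi/2)$ satisfy $\tan\sigma_j=\nu\tan\tau_j$ and $\sum_j\sigma_j=\pi/2$. Put $t_j=\sigma_0+\dots+\sigma_{j-1}$ and $w_j=w(t_j)$, where $w$ is $\sin$ or $\cos$. Suppose that $\eta\ge0$ and*
$$2\langle z_j,z_{j+1}\rangle\ge\Big(\frac{\cos\tau_j}{\cos\sigma_j}+\eta\Big)\big(\|z_j\|^2+\|z_{j+1}\|^2\big),\qquad0\le j<n. \tag{7}$$
*Then the sequence $wz=(w_jz_j)_j$ satisfies*
$$W(wz,wz)\le-\eta\sum_jw_jw_{j+1}\big(\|z_j\|^2+\|z_{j+1}\|^2\big).$$

*Proof.* Since $w_jw_{j+1}\ge0$, we may insert (7) into the $j$-th summand. The terms containing $\eta$ are at most the stated bound, because $\sin\tau_j\le1$.

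For the remaining terms, use $w(t\pm\sigma)=w(t)\cos\sigma\pm w'(t)\sin\sigma$. The coefficients of $\|z_j\|^2$ and $\|z_{j+1}\|^2$ are, respectively,
$$\cot\tau_j\,w_j\Big(w_j-\frac{w_{j+1}}{\cos\sigma_j}\Big)=-\nu\,(ww')(t_j),\qquad \cot\tau_j\,w_{j+1}\Big(w_{j+1}-\frac{w_j}{\cos\sigma_j}\Big)=\nu\,(ww')(t_{j+1}).$$
These terms telescope, and $ww'$ vanishes at $t_0=0$ and at $t_n=\pi/2$. ∎

*Proof of Theorem 1.* Let $\psi(\theta)=\frac12\|\theta\|^2-\alpha f(\theta)$. This function is strongly convex, and $\phi_{j+1}=\nabla\psi(\phi_j)$.

**Cases 1 and 2.** Take $V=\psi$. If $r=1$, then $\langle\nabla V,\mathcal G\rangle=\langle\phi_1,\nabla f_{out}(\phi_1)\rangle\ge\mu'\|\phi_1\|^2$.

If $r=2$ and $f_{out}=f$, put $g_j=\nabla f(\phi_j)$. Then $g_2=\bar Jg_1$, where $\bar J\succ0$ is the average of $I-\alpha\nabla^2f$ over $[\phi_1,\phi_2]$. Hence
$$\langle\nabla V,\mathcal G\rangle=\langle\phi_1,g_2\rangle=\langle\phi_2,g_2\rangle+\alpha\langle g_1,g_2\rangle\ge\mu\|\phi_2\|^2.$$
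In both cases, (2) and Lemma 1 finish the proof.

**Case 3.** *Step 1: normalization.* Put $n=r+1$ and
$$x_j=\rho^{-j}\phi_j\quad(j\le r),\qquad x_n=\rho^{-r}(\mu'L')^{-1/2}\,\mathcal G(\theta).$$
Then $x_{j+1}=\nabla\psi_j(x_j)$, where
$$\psi_j(x)=\rho^{-2j-1}\psi(\rho^jx)\quad(j<r),\qquad \psi_r(x)=\rho^{-2r}(\mu'L')^{-1/2}f_{out}(\rho^rx).$$
Each $\psi_j$ vanishes at $0$ together with its gradient. For $j<r$, the spectrum of $\nabla^2\psi_j$ lies in
$$[\chi^{-1/2},\chi^{1/2}]=\{\lambda:2\lambda\ge(1+\lambda^2)\cos\omega\}.$$
For $j=r$ it lies in the corresponding interval with $\beta$ in place of $\omega$.

Choose a critical pair with $\hat\omega>\omega$ and $\hat\beta>\beta$. With its data (3), set $(\tau_j,\sigma_j)=(\tau,\sigma)$ for $j<r$ and $(\tau_r,\sigma_r)=(\tau',\sigma')$. Put
$$\eta=\min(\cos\omega-\cos\hat\omega,\ \cos\beta-\cos\hat\beta)>0.$$
Then (7) holds whenever $z_{j+1}=S_jz_j$ for symmetric matrices $S_j$ with spectra in the above intervals.

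Let a dot denote differentiation along the flow $\dot\theta=-x_n(\theta)$, and put $v_j=\dot x_j$. The sequence $v$ satisfies (7), with $S_j=\nabla^2\psi_j(x_j)$. So does the sequence $x$, with $S_j=\int_0^1\nabla^2\psi_j(sx_j)\,ds$. The two sequences are linked by $v_0=-x_n$.

*Step 2: a decreasing function.* Write $s_j=\sin t_j$ and $c_j=\cos t_j$. The sequence $y_j=s_jx_j+c_jv_j$ has $y_0=v_0=-x_n=-y_n$. Lemmas 2 and 3 give
$$-2W(sx,cv)\le W(sx,sx)+W(cv,cv)\le-\eta\,s_r\|x_n\|^2. \tag{8}$$
Every inner product in $W(sx,cv)$ is a total derivative:
$$\langle x_j,v_j\rangle=\big(\tfrac12\|x_j\|^2\big)^{\boldsymbol\cdot},\qquad \langle x_{j+1},v_j\rangle=\big(\psi_j(x_j)\big)^{\boldsymbol\cdot},\qquad \langle x_j,v_{j+1}\rangle=\big(\langle x_j,x_{j+1}\rangle-\psi_j(x_j)\big)^{\boldsymbol\cdot}.$$
Therefore $-W(sx,cv)=\dot V$ for the $C^1$ function
$$\begin{aligned}V(\theta)=\sum_{j=0}^{r}\frac1{\sin\tau_j}\Big[\,&s_{j+1}c_j\,\psi_j(x_j)+s_jc_{j+1}\big(\langle x_j,x_{j+1}\rangle-\psi_j(x_j)\big)\\&-\tfrac12\cos\tau_j\big(s_jc_j\|x_j\|^2+s_{j+1}c_{j+1}\|x_{j+1}\|^2\big)\Big].\end{aligned}$$
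All the norms $\|x_j\|$ are comparable to $\|\theta\|$, and $s_r>0$. So (8) yields
$$\langle\nabla V,x_n\rangle\ge c\|\theta\|^2,\qquad |V|\le C\|\theta\|^2,\qquad\|x_n\|\le C\|\theta\|. \tag{9}$$
The constants depend only on $r$, $\omega$, $\beta$ and the chosen critical pair.

*Step 3: positivity.* For $\lambda\in[0,1]$, replace each $\psi_j$ by $\frac{1-\lambda}2\|\cdot\|^2+\lambda\psi_j$, and call the resulting objects $x_j^\lambda$ and $V_\lambda$. The spectral intervals contain $1$, so (9) holds with the same constants for all $\lambda$.

Induction on $j$ gives $\|x_j^\lambda-x_j^{\lambda'}\|\le C'|\lambda-\lambda'|\,\|\theta\|$. Consequently
$$|V_\lambda(\theta)-V_{\lambda'}(\theta)|\le C''|\lambda-\lambda'|\,\|\theta\|^2. \tag{10}$$

Suppose that $V_\lambda\ge0$ everywhere. The flow of $-x_n^\lambda$ started at $\theta$ satisfies $\|\theta(s)\|\ge e^{-Cs}\|\theta\|$. Integrating (9) along it improves the bound to
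$$V_\lambda(\theta)\ge\frac c{2C}\|\theta\|^2.$$
By (10), $V_{\lambda'}\ge0$ whenever $|\lambda'-\lambda|\le c/(2CC'')$.

For $\lambda=0$ we have $x_n^0=\theta$, and integrating (9) along rays shows that $V_0\ge0$. After finitely many such increments of $\lambda$ we reach $V=V_1\ge\frac c{2C}\|\theta\|^2$. Since $x_n$ is a fixed positive multiple of $\mathcal G$, Lemma 1 applies. ∎

### A.2 Theorem 2

Both parts follow from one construction.

**Lemma 4.** *For every $\eta\in(0,1)$ there is a number $\Lambda$, depending only on $\eta$, with the following property. Let $\mu,\mu'>0$, and let data (3) satisfy*
$$\nu\ge\eta,\qquad\cos\bar\sigma\ge\eta,\qquad\sin\omega\ge(1+\eta)\sin\hat\omega,\qquad\sin\beta\ge(1+\eta)\sin\hat\beta.$$
*If $r\log(1/\bar\rho)\ge\Lambda$, there is a repelling task on $\mathbb R^2$. Its objective has a Lipschitz gradient, and $\|\nabla^3f(z)\|\le C_3(L-\mu)/\|z\|$ for an absolute constant $C_3$. If $\tau'=0$, one can take $f_{out}=f$.*

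*Proof.* Put $\ell=\log(1/\bar\rho)$ and $\xi=\tau/\ell\le\pi/\Lambda$. All constants in $O(\cdot)$ depend only on $\eta$. We choose $\Lambda$ so that $\xi$ is sufficiently small in terms of $\eta$.

Write $a=\sin\hat\omega$ and $a'=\sin\hat\beta$. From (3) we have $a\le\tau\le\pi/r$ and $\cos\hat\omega,\cos\hat\beta\ge\eta$.

*Step 1: matrices.* Let $R(t)$ be the rotation through the angle $t$. Choose $d>1$ with $d+1/d=2/\nu$, and put $D=\operatorname{diag}(d,1)$ and $E(t)=DR(t)D^{-1}$. Consider
$$S=R(\tau)E(-\sigma)=\begin{pmatrix}\cos\tau\cos\sigma+d^{-1}\sin\tau\sin\sigma& d\cos\tau\sin\sigma-\sin\tau\cos\sigma\\ \sin\tau\cos\sigma-d^{-1}\cos\tau\sin\sigma&\cos\tau\cos\sigma+d\sin\tau\sin\sigma\end{pmatrix}.$$
Because $\tan\sigma=\nu\tan\tau$, this matrix is symmetric with trace $2/\cos\hat\omega$. Its determinant is $1$. Hence $S=(I+aZ)/\cos\hat\omega$ for a reflection $Z$. Likewise, $S'=R(\tau')E(-\sigma')=(I+a'Z')/\cos\hat\beta$ for a reflection $Z'$.

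Let $S_j=R(j\tau)SR(-j\tau)$ for $j<r$, and $S_r=R(r\tau)S'R(-r\tau)$. The product telescopes:
$$S_rS_{r-1}\cdots S_0=R(\pi)E(-\bar\sigma)=-E(-\bar\sigma). \tag{11}$$

*Step 2: losses.* Let $A(u)$ be a smooth family of symmetric matrices and $h(z)=\frac12\langle z,A(\log\|z\|)z\rangle$. Direct differentiation gives, for $z\neq0$,
$$\|\nabla h(z)-Az\|\le\tfrac12\|A'\|\,\|z\|,\qquad\|\nabla^2h(z)-A\|\le\tfrac52\|A'\|+\tfrac12\|A''\|. \tag{12}$$
Moreover, $\|z\|\,\|\nabla^3h(z)\|$ is at most an absolute constant times $\|A'\|+\|A''\|+\|A'''\|$.

Take
$$A(u)=\zeta(\xi u)\,R(-\xi u)ZR(\xi u).$$
Here $\zeta$ is a smooth step from $0$ near $-\infty$ to $1$ near $+\infty$, with its first three derivatives bounded by $1$. We translate it so that $\zeta(\xi\log\|z\|)=1$ whenever $\|z\|\ge(1-\alpha L)^r/d$. Then $\|A^{(i)}\|\le(3\xi)^i$ for $0\le i\le3$, so $\|\nabla^2h\|\le1+12\xi$.

Define $h_{out}$ in the same way from $Z'$, and set
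$$f(z)=\frac{L+\mu}4\|z\|^2-\frac{\bar\rho a}\alpha h(z),\qquad f_{out}(z)=\frac{L'+\mu'}2\Big(\frac12\|z\|^2+a'h_{out}(z)\Big).$$
If $\tau'=0$, set $f_{out}=f$ instead.

When $12\xi\le\eta$, the hypotheses and the identity $\bar\rho\sin\omega=\alpha(L-\mu)/2$ place these functions in the required classes. They are smooth, quadratic near $0$, and minimized at $0$. The stated bound on $\nabla^3f$ holds, as does its analogue for $f_{out}$. Since the third derivatives vanish near $0$, both Hessians are Lipschitz.

In $\nabla^2\mathcal M$, each third derivative $\nabla^3f(\phi_j)$ is multiplied by bounded Jacobians and by $\nabla f_{out}(\phi_r)$. The norm of the latter is at most a constant times $\|\phi_j\|$. Thus $\nabla^2\mathcal M$ is bounded.

*Step 3: the inner loop.* Let $\|\theta\|\ge1/d$ and $Q=R(-\xi\log\|\theta\|)$. By (2), the cutoff equals $1$ at $\phi_0,\dots,\phi_r$. An inner step is
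$$\phi_{j+1}=\bar\rho\,\big(\phi_j+a\nabla h(\phi_j)\big).$$
We have $\|a\nabla h(z)\|\le a(1+12\xi)\|z\|$, and $a(1+12\xi)\le1-\eta^2/4$ for small $\xi$. Hence $\log\|\phi_{j+1}\|=\log\|\phi_j\|-\ell+O(a)$. Since $ra\le\pi$ and $\xi\ell=\tau$,
$$R(-\xi\log\|\phi_j\|)=Q\,R(j\tau+O(\xi)),\qquad0\le j\le r.$$

By (12), the vectors $x_j=(\bar\rho\cos\hat\omega)^{-j}Q^\top\phi_j$ therefore satisfy
$$x_{j+1}=S_jx_j+O(a\xi\|x_j\|),\qquad j<r.$$
Here $\|S_j\|=1+O(a)$ and $ra\le\pi$, so summing the errors gives $x_r=S_{r-1}\cdots S_0Q^\top\theta+O(\xi\|\theta\|)$.

Next, $Q^\top\nabla f_{out}(\phi_r)$ is a fixed positive multiple of $S_rx_r+O(\xi\|x_r\|)$. For $\tau'>0$ this follows from (12) in the same way. For $\tau'=0$ we have $S_r=I$ and
$$\nabla f(z)=\frac{L+\mu}2\Big(z-\frac{\bar\rho a}{1-\bar\rho}\nabla h(z)\Big),\qquad\frac{\bar\rho a}{1-\bar\rho}=\frac a{e^\ell-1}\le\xi.$$
Combining this with (11), there is $b>0$, independent of $\theta$, such that
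$$\mathcal G(\theta)=-b\,\big(QE(-\bar\sigma)Q^\top\theta+O(\xi\|\theta\|)\big)\qquad\text{for }\|\theta\|\ge1/d. \tag{13}$$

*Step 4: escape.* Let $u=D^{-1}Q^\top\theta$ and $V(\theta)=\|u\|^2$, with $V(0)=0$. Then $\|\theta\|^2/d^2\le V(\theta)\le\|\theta\|^2$, and $d\le2/\eta$. By (12),
$$\nabla V=2QD^{-1}u+O(\xi\|\theta\|),\qquad\nabla^2V=2QD^{-2}Q^\top+O(\xi)\succ0\qquad(\theta\ne0).$$
So $V$ is convex on every line that misses $0$, and by continuity it is convex on $\mathbb R^2$.

Since $E(-\bar\sigma)Q^\top\theta=DR(-\bar\sigma)u$, equation (13) gives, for small $\xi$,
$$-\langle\nabla V,\mathcal G\rangle=b\,\big(2\cos\bar\sigma\,\|u\|^2+O(\xi\|\theta\|^2)\big)\ge b\eta V.$$
By convexity, $V(\theta-\gamma\mathcal G(\theta))\ge(1+b\eta\gamma)V(\theta)$ for every $\gamma>0$ and every $\|\theta\|\ge1/d$.

The set $\{V\ge d^{-2}\}$ contains $\{\|\theta\|\ge1\}$ and lies in $\{\|\theta\|\ge1/d\}$. The iterates therefore remain in it, and
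$$V(\theta_k)\ge V(\theta_0)\prod_{i\le k}(1+b\eta\gamma_i)\to\infty.\qquad∎$$

*Proof of Theorem 2.* **Part 1.** Take $(\mu',L')=(\mu,L)$ and $\tau=\pi/r$, so that $\tau'=\hat\beta=0$. The value
$$\nu_r=\frac{\tan(\pi/2r)}{\tan(\pi/r)}=\frac{1-\tan^2(\pi/2r)}2\in\Big[\frac13,\frac12\Big)$$
gives $\hat\omega=\omega_r$ in (3). Use instead $\nu=(1-\varepsilon/2)\nu_r\ge1/6$.

Then $(1-\nu^2)/(1-\nu_r^2)\le1+\varepsilon/3$, so $\sin\hat\omega\le(1+\varepsilon/6)\sin\omega_r$. It follows that $\sin\omega\ge(1+\varepsilon/2)\sin\hat\omega$.

The derivative of $\arctan$ is at least $3/4$ on $[0,\tan(\pi/2r)]$. Hence
$$\bar\sigma=r\arctan\big((1-\varepsilon/2)\tan(\pi/2r)\big)\le\frac\pi2\Big(1-\frac{3\varepsilon}8\Big),$$
and $\cos\bar\sigma\ge3\varepsilon/8$. Lemma 4 applies with $\eta=\varepsilon/6$.

**Part 2.** Take a critical pair strictly below $(\omega,\beta)$. Keep its $\tau$ and decrease its $\nu$ slightly. Then $\bar\sigma<\pi/2$, while still $\hat\omega<\omega$ and $\hat\beta<\beta$. Lemma 4 applies with some $\eta>0$. ∎

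### A.3 Corollary 1

For equal losses, $\sin\beta=(L-\mu)/(L+\mu)$, and so
$$1/\bar\rho=1+\sin\omega/\sin\beta. \tag{14}$$

**Part 1.** Safety for $r\le2$ is Theorem 1. For $r\ge3$ we have $1.1\sin\omega_r\le1.1\sqrt{2/3}<1$. Choose $\tilde\mu\in[\mu,L)$ with $3\log\big(2L/(L-\tilde\mu)\big)>\Lambda(0.1)$. For the class $\mathcal F(\tilde\mu,L)\subseteq\mathcal F(\mu,L)$, letting $\alpha\uparrow1/L$ gives $\sin\omega\to1$ and $\bar\rho\to(L-\tilde\mu)/(2L)$. So for $\alpha$ close to $1/L$, Theorem 2(1) applies to all $r\ge3$ at once.

**Part 2.** The case $r=1$ is always safe. For $r\ge2$, the critical curve approaches $(\pi/2r,\pi/2)$, so every pair with $r\omega<\pi/2$ is subcritical.

In the other direction, $\sin\omega_r\le\pi/r$, and (14) gives $r\log(1/\bar\rho)\ge r\sin\omega\cdot\log2$. Theorem 2(1) with $\varepsilon=1$ therefore applies once $r\sin\omega\ge\max(2\pi,\Lambda(1)/\log2)$. Finally, $\sin\omega\ge2\omega/\pi$.

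**Part 3.** As $L/\mu\to1$, we have $\beta\to0$. If $\omega<\omega_r$, fix a critical pair with $\hat\omega>\omega$. Eventually $\beta<\hat\beta$, and Theorem 1 applies. If $\omega>\omega_r$, then $\bar\rho\to0$ by (14), and Theorem 2(1) applies. ∎

### A.4 Theorem 3

**Lemma 5.** *Let $0<T<\pi$. Let $P=S_{r-1}\cdots S_0$, where the $S_j$ are symmetric positive definite with $\|\log S_j\|\le T/r$. Then, for every vector $u$,*
$$\langle u,(P+P^{-1})u\rangle\ge-2\cos\sqrt{\pi^2-T^2}\;\|u\|^2.$$

*Proof.* Put $B(t)=(r/T)\log S_j$ on $[jT/r,(j+1)T/r)$. Then $B$ is symmetric, $\|B\|\le1$, and solutions of $z'=Bz$ satisfy $z(T)=Pz(0)$. Let $x$ and $v$ be the solutions with $x(T)=u$ and $v(0)=-u$.

With $\lambda=\sqrt{\pi^2/T^2-1}$, define
$$y=\sin(\lambda t)\,x+\sin(\lambda(T-t))\,v,\qquad w=\cos(\lambda t)\,x-\cos(\lambda(T-t))\,v.$$
Then $y'=By+\lambda w$ and $w'=Bw-\lambda y$. By the symmetry of $B$,
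$$\|y'\|^2=\|By\|^2+\lambda^2\|y\|^2+\lambda\langle y,w\rangle'\le\frac{\pi^2}{T^2}\|y\|^2+\lambda\langle y,w\rangle'.$$
Since $y(T)=\sin(\lambda T)\,u=-y(0)$, inequality (6) gives
$$0\le\langle y,w\rangle\Big|_0^T=\sin(\lambda T)\Big(\langle u,Pu\rangle+\langle u,P^{-1}u\rangle+2\cos(\lambda T)\|u\|^2\Big).$$
It remains to note that $\lambda T=\sqrt{\pi^2-T^2}\in(0,\pi)$. ∎

*Proof of Theorem 3.* Put $g_j=\nabla f(\phi_j)$, $u=g_r=\mathcal G(\theta)$, and $J_j=I-\alpha\nabla^2f(\phi_j)$. Lemma 5 applies to $S_j=J_j/\rho$. For these matrices $P=\rho^{-r}DU(\theta)$, so
$$\rho^{-r}\langle\nabla\mathcal M(\theta),u\rangle=\langle u,Pu\rangle.$$

Next, $g_{j+1}=\bar J_jg_j$, where $\bar J_j$ is the average of $I-\alpha\nabla^2f$ over $[\phi_j,\phi_{j+1}]$. Assumption 2 gives $\|\bar J_j-J_j\|\le K\alpha^2/2$. Both $\rho J_j^{-1}$ and $\rho\bar J_j^{-1}$ have norm at most $e^{T/r}$, and they differ by at most $e^{T/r}K\alpha^2/(2(1-\alpha L))$. Replacing one factor at a time,
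$$\|\rho^rg_0-P^{-1}u\|\le\frac{K\alpha^2r\,e^T}{2(1-\alpha L)}\|u\|.$$

Let $V=\rho^rf+\rho^{-r}\mathcal M$, and let $\delta>0$ be the gap between the two sides of (5). The last two displays and Lemma 5 give
$$\langle\nabla V,\mathcal G\rangle\ge\delta\|\mathcal G\|^2.$$
As $\nabla V$ is Lipschitz and $\gamma_k\to0$, for all large $k$,
$$V(\theta_k)\le V(\theta_{k-1})-\tfrac12\delta\gamma_k\|\mathcal G(\theta_{k-1})\|^2.$$
Since $V$ is bounded below and $\sum_k\gamma_k=\infty$, we get $\liminf_k\|\mathcal G(\theta_k)\|=0$. By (2), the same holds for $\nabla\mathcal M$.

Now fix $\mu,L,K$ and $A=\alpha r(L-\mu)$, and let $r\to\infty$. Then $T\to A/2$ and the left side of (5) tends to $0$. If $A<\sqrt3\,\pi$, the right side has a positive limit, so the hypotheses hold for large $r$.

Finally, let $A>\sqrt3\,\pi$. Choose $\varepsilon\in(0,1]$ with $(1+\varepsilon)\sqrt3\,\pi<A$. Then choose $0<\mu<L$ with $A(L+\mu)/(2(L-\mu))\ge\Lambda(\varepsilon)$. For $\alpha=A/(r(L-\mu))$ and large $r$, we have
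$$r\log(1/\bar\rho)\ge r\alpha(L+\mu)/2\ge\Lambda(\varepsilon),\qquad r\sin\omega\to A/2,\qquad r\sin\omega_r\to\sqrt3\,\pi/2.$$
So Theorem 2(1), through Lemma 4, supplies a repelling task with Lipschitz $\nabla\mathcal M$ for all large $r$.

Once $\alpha L\le1/2$, the points $\phi-t\nabla f(\phi)$ with $0\le t\le\alpha$ have norm at least $\|\phi\|/2$, while $\|\nabla f(\phi)\|\le L\|\phi\|$. The third-derivative bound of Lemma 4 then gives Assumption 2 with $K=2C_3L(L-\mu)$, which does not depend on $r$. ∎
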